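# Near-Optimal MUSIC Pseudo-Spectrum Estimation from Sampled Covariance Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast-MUSIC method of Li, Wang, Zhang, Cao and Zhao approximates the MUSIC pseudo-spectrum of an $M\times M$ covariance matrix from $p$ sampled columns. Its guarantee is a one-sided relative error $2\rho M/\sqrt p$, where $\rho=\sigma_{K+1}/\sigma_K$ and $K$ is the number of targets. Under the same sampling condition, we give a method with two-sided error $O(\rho\sqrt{KM/p}+\rho^2M/\sqrt p)$, provided this bound is at most one. On a grid of $L$ angles, with failure probability $\delta\le1/3$, it reads $O(Mp\log^2M\log(L/\delta))$ entries in expectation. The error is relative wherever the exact pseudo-spectrum is at most one, a condition the earlier proof also uses, and additive elsewhere. For bounded $K$ and $\rho\le M^{-1/2}$, the gain is a factor of order $\sqrt M$. If the coherence is also bounded, the rate is optimal up to logarithms among all adaptive algorithms, for budgets between $M\,\mathrm{polylog}(ML)$ entries and a small constant times $M^2$.

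## I. Introduction

Massive-MIMO radars use hundreds of receiving channels to resolve the angles of arrival (AoAs) of nearby targets. Multiple signal classification (MUSIC) [2] finds these angles as the peaks of a pseudo-spectrum, which is built from the leading eigenvectors of a covariance matrix. For a large array, even one pass over that matrix is expensive.

Li et al. [1] replaced the covariance by a Nyström approximation formed from $p$ random columns. Their Theorem 1 bounds the approximate pseudo-spectrum from below, with relative error $2\rho M/\sqrt p$, and they left an upper bound open. Their second method has two-sided bounds but reads the whole matrix. A related randomized MUSIC appears in [3].

Other work controls the matrix approximation or its eigenvectors. Range-finder and Nyström bounds are given in [4], [5]. Bhattacharjee, Musco and Rutkowski [6] obtain nearly optimal sampling bounds for eigenvector residuals of bounded-entry matrices. Menand and Waingarten [7] compute individual eigenvector entries locally, and Qing [8] proves a Davis–Kahan bound for sampled columns. Fannjiang, Li and Liao [9] analyze MUSIC in terms of a given subspace error. When a subspace bound is transferred to the pseudo-spectrum, it is multiplied by $\sqrt M$, the norm of a steering vector. We know of no earlier guarantee for sampled entries that avoids this factor.

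We avoid it by estimating the distance from a steering vector to the signal subspace directly. The Nyström subspace serves only as a starting point. Our contributions are as follows.

- We propose *multilevel MUSIC*. Under the sampling condition of [1], its two-sided error is $O(\rho\sqrt{KM/p}+\rho^2M/\sqrt p)$ whenever this bound is at most one (Theorem 2). Apart from a constant, this is the bound of [1] multiplied by $\sqrt{K/M+\rho^2}$. The number of entries read grows only by logarithmic factors.
- We prove that, on matrices with gap ratio at most $\rho_0\le M^{-1/2}$, every algorithm reading $Q$ entries has worst-case relative error $\Omega(\rho_0M/\sqrt Q)$, for $M\le Q\le cM^2$ and $K\le M/2$ (Theorem 3). For bounded $K$ and coherence, this matches Theorem 2 up to logarithms.
- Along the way, we supply the missing upper bound for the rank-$K$ version of the original method (Theorem 1). An exact example shows that the order of this bound cannot be improved.

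Several tools are borrowed. Giving each coordinate a random precision is the precision sampling idea of Andoni, Krauthgamer and Onak [10], and the reweighting of levels resembles that of Rhee and Glynn [11]. Maiti, Xu and Jamieson [12] estimate a Euclidean norm adaptively from linear measurements along arbitrary directions with Gaussian noise. We need a version that uses only coordinate estimates with bounded variance, sampled before the angle is specified, and we prove it as Lemma 4. Our column estimator is a mini-batch form of the randomized Kaczmarz step [13].

Section II fixes the model, and Section III describes the methods. Section IV states the bounds, Section V works out the example, and Section VI concludes. Proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudo-inverse, and $e_i$ for the $i$-th coordinate vector. Logarithms are natural unless a base is shown.

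## II. Subspace Methods in MIMO Radar

### A. System Model

An array of $M$ elements produces a positive semidefinite covariance $S\in\mathbb C^{M\times M}$. As in [1], $S$ is given and we make no statistical assumption about it. Algorithms access it by reading entries. Its eigenvalues are $\sigma_1\ge\dots\ge\sigma_M$, with $\sigma_K>\sigma_{K+1}$. Write

$$S=U\Lambda U^H+E,\qquad EU=0,\qquad \sigma:=\|E\|=\sigma_{K+1},$$

where $U$ holds the $K$ leading orthonormal eigenvectors. The gap ratio and the coherence are

$$\rho=\frac{\sigma_{K+1}}{\sigma_K},\qquad \mu=\frac MK\max_i\|U^He_i\|^2 .$$

The steering vectors $a(\theta)$ have entries of modulus one, so $\|a(\theta)\|=\sqrt M$. For the half-wavelength uniform linear array (ULA), $a_m(\theta)=\exp(\mathrm j\pi m\sin\theta)$ for $0\le m<M$.

### B. The Pseudo-Spectrum

The MUSIC pseudo-spectrum is

$$P(\theta)=d(\theta)^{-2},\qquad d(\theta)=\|(I-UU^H)a(\theta)\|.$$

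Following [1], the relative error of an estimate $\hat P=\hat d^{-2}$ is $|\sqrt{P/\hat P}-1|=|\hat d/d-1|$. We use the sampling condition of [1], with $\delta\le1/3$:

$$0<\delta\le\tfrac13,\qquad 4.5\,\mu K\log(K/\delta)\le p\le M. \tag{1}$$

Put

$$\tau=\rho\sqrt{M/p},\qquad \alpha=\sqrt M\,\tau=\rho M/\sqrt p .$$

Theorem 1 of [1] asserts $\hat d/d\le1+2\alpha$. Its proof uses $d(\theta)\ge1$. This is not among its stated hypotheses, and Section V shows that it cannot simply be dropped. Our upper bounds are stated so that they hold for every value of $d$.

**Table I.** Relative errors at angles with $d\ge1$, under the hypotheses of each theorem.

| Result | Entries read | Error | Type |
|---|---|---|---|
| [1, Theorem 1] | $Mp$ | $2\rho M/\sqrt p$ | one-sided |
| Theorem 1 | $Mp$ | $4\rho M/\sqrt p$ | two-sided |
| Theorem 2 | $O(Mp\log^2M\log(L/\delta))$ | $O(\rho\sqrt{KM/p}+\rho^2M/\sqrt p)$ | two-sided |
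| Theorem 3 | $Mp$ | $\Omega(\rho\sqrt{M/p})$ | any algorithm |

## III. Fast MUSIC Methods

### A. Nyström MUSIC

Draw a set $\mathcal I$ of $p$ indices uniformly without replacement. Let $\Pi\in\mathbb R^{M\times p}$ have columns $\sqrt{M/p}\,e_i$ for $i\in\mathcal I$, and set

$$\tilde S=S\Pi(\Pi^HS\Pi)^\dagger\Pi^HS .$$

Let $V$ hold $K$ leading orthonormal eigenvectors of $\tilde S$, and put

$$d_{\rm nys}(\theta)=\|(I-VV^H)a(\theta)\|.$$

This is Method 1 of [1], truncated to rank $K$. It reads $Mp$ entries and computes $V$ in $O(Mp^2)$ operations.

### B. Probing a Column

The range of $SV$ is closer to the signal subspace than the range of $V$, but forming $SV$ requires all of $S$. We instead estimate the vectors $b_i=V^HSe_i\in\mathbb C^K$, which are the conjugated rows of $SV$.

Let $\pi_j=\|V^He_j\|^2/K$ and $J=\lceil\log_2M\rceil$. An *update of size $k$* for column $i$ draws $j_1,\dots,j_k$ independently from $\pi$ and performs

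$$b\leftarrow b+\frac1k\sum_{n=1}^k\frac{S_{j_n,i}-e_{j_n}^TVb}{\pi_{j_n}}\,V^He_{j_n}. \tag{2}$$

The routine $\mathsf{Probe}(i,m)$ starts from $b=V^H\tilde Se_i$. It makes $J$ updates of size $4K$, then one update of size $m$, and returns $b$. Every call uses fresh randomness.

### C. Multilevel MUSIC

For a suitable $z\in\mathbb C^K$, the norm of $x=a(\theta)-SVz$ is close to $d(\theta)$. A probe gives an unbiased estimate of one coordinate of $x$. Squaring and adding these estimates would accumulate the noise of all $M$ coordinates.

We therefore measure a fraction $2^{-\ell}$ of the coordinates with $2^\ell$ times as many samples. Each coordinate is counted at the first level where it stands out from the noise.

**Algorithm 1 (Multilevel MUSIC).** The inputs are $S,K,p,\delta$, an accuracy $\epsilon$, and a set $\Theta$ of $L$ angles. Put $g=J+4$, $t=\epsilon/12$ and $R=\lceil8\log(2L/\delta)\rceil$.

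1. Compute $V$ and the factors of $\tilde S$ as in Section III-A. Then run Steps 2–4 independently $R$ times.
2. Form the $K\times K$ matrix $\hat T=\sum_i\mathsf{Probe}(i,p)\,e_i^TV$.
3. For each $i$, independently draw a height $h_i\in\{0,\dots,J\}$ with $\Pr(h_i\ge\ell)=2^{-\ell}$ for $0\le\ell\le J$. For each $\ell\le h_i$, store $g+2$ outputs $\hat b_{i,\ell,1},\dots,\hat b_{i,\ell,g+2}$ of $\mathsf{Probe}(i,2^\ell p)$.
4. For each $\theta\in\Theta$, set $z=\hat T^{-1}V^Ha(\theta)$, or $z=0$ if $\hat T$ is singular. Put $\xi_{i,\ell,n}=a_i(\theta)-\hat b_{i,\ell,n}^Hz$.
   - A level $\ell<J$ is *accepted* for $i$ if at least half of $\xi_{i,\ell,1},\dots,\xi_{i,\ell,g}$ have modulus at least $t2^{-\ell/2}$. Level $J$ is always accepted.
   - If no level $\ell\le h_i$ is accepted, put $Z_i=0$. Otherwise, for the first accepted level $\ell$, put $Z_i=2^\ell\,\mathrm{Re}\big(\xi_{i,\ell,g+1}\overline{\xi_{i,\ell,g+2}}\big)$.
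   - Record $(\max\{0,\sum_iZ_i\})^{1/2}$.
5. Return the median $\hat d(\theta)$ of the $R$ recorded values, and $\hat P(\theta)=\hat d(\theta)^{-2}$.

Step 4 reads no entries, so the same samples serve all angles.

## IV. Performance Bounds

### A. Two-Sided Bound for Nyström MUSIC

**Theorem 1.** Under (1), with probability at least $1-\delta$,

$$|d_{\rm nys}(\theta)-d(\theta)|\le4\alpha\qquad\text{for all }\theta .$$

Where $d\ge1$, this gives the upper bound on the approximate pseudo-spectrum that [1] asked for. The proof, in Appendix A, is a short variant of the standard range-finder argument [4], [5].

### B. Two-Sided Bound for Multilevel MUSIC

**Theorem 2 (main result).** Assume (1) and

$$1200\,\rho\sqrt{\frac Mp}\,\sqrt{K+M\rho^2}\ \le\ \epsilon\ \le\ 1,\qquad \epsilon>0. \tag{3}$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$|\hat d(\theta)-d(\theta)|\le\epsilon+\epsilon^2d(\theta)\qquad\text{for all }\theta\in\Theta. \tag{4}$$

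In particular, at every $\theta\in\Theta$ with $P(\theta)\le1$,

$$1-2\epsilon\le\sqrt{P(\theta)/\hat P(\theta)}\le1+2\epsilon .$$

The expected number of entries read is $O(Mp\log^2M\log(L/\delta))$. The expected number of operations is $O(Mp^2+MpK\log^2M\log(L/\delta))$, plus $O(MK\log M\log(L/\delta))$ per angle.

The proof is in Appendix D. The left side of (3) equals $1200\,\alpha\sqrt{K/M+\rho^2}$, and it does not depend on $\sigma_1/\sigma_K$.

The error $2\alpha$ of [1] is below one only if $\rho<1/(2\sqrt M)$. Throughout that range, the left side of (3) is $O(\alpha\sqrt{K/M})$. For a target error $\epsilon$, the accuracy-dependent part of the entry count therefore falls from order $M^3\rho^2/\epsilon^2$ to order $KM^2\rho^2/\epsilon^2$, up to logarithms.

*Remark 1 (all angles).* For the ULA, $d$ is Lipschitz with constant $\pi M^{3/2}$. Take a grid of spacing $\epsilon/(\pi M^{3/2})$, so that $L=O(M^{3/2}/\epsilon)$, and extend $\hat d$ by its value at the nearest grid point. Then (4) gives $|\hat d-d|\le2\epsilon+\epsilon^2d$ at every angle.

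*Remark 2 (unknown $\rho$).* The samples do not depend on $\epsilon$, so Lepski's rule [14] applies. Run Steps 4–5 for $\epsilon_k=2^{-k}$, $1\le k\le k_0$, with $Lk_0$ in place of $L$. Given the outputs $\hat d_k$, let

$$I_k=\{y\ge0:|\hat d_k-y|\le\epsilon_k+\epsilon_k^2y\}.$$

Return a point of the last nonempty intersection $I_1\cap\dots\cap I_k$. Suppose some listed value satisfies (3), and let $\epsilon_*$ be the smallest. With probability at least $1-\delta$, at every grid angle both $d$ and the output lie in the interval belonging to $\epsilon_*$. They then differ by at most $3(\epsilon_*+\epsilon_*^2d)$.

### C. A Limit for All Algorithms

Let $\mathcal S(\rho_0)$ be the class of positive semidefinite matrices with $\rho\le\rho_0$, $\mu\le9$, and $d(\theta)\ge1$ for all $\theta$.

**Theorem 3.** There are absolute constants $c,M_0>0$ with the following property. Let

$$M\ge M_0,\qquad 1\le K\le M/2,\qquad 0<\rho_0\le M^{-1/2},\qquad M\le Q\le cM^2,$$

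and fix an angle $\theta_0$. Consider any randomized, possibly adaptive algorithm that reads at most $Q$ entries in expectation on each $S\in\mathcal S(\rho_0)$ and outputs a number $\hat d$. Then for some $S\in\mathcal S(\rho_0)$,

$$\Pr\left(\Big|\frac{\hat d}{d(\theta_0)}-1\Big|\ge\frac{c\rho_0M}{\sqrt Q}\right)\ge\frac14 .$$

The proof is in Appendix E.

**Corollary 1.** Fix $K$. There is a constant $C_K$ such that the following holds when $M$ is large, $0<\rho_0\le M^{-1/2}$, and $C_KM\log^2M\log(2L)\le Q\le cM^2$. Consider the best relative error on $L$ given angles that can be guaranteed over $\mathcal S(\rho_0)$, with probability $4/5$, using $Q$ expected entries. It lies between

$$\frac{c\rho_0M}{\sqrt Q}\qquad\text{and}\qquad\frac{C_K\rho_0M}{\sqrt Q}\,\log M\sqrt{\log(2L)} .$$

*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 2 with $\delta=1/5$, with $p$ a small constant multiple of $Q/(M\log^2M\log(2L))$, and with $\epsilon=1200\rho_0\sqrt{(K+1)M/p}$. Since $M\rho_0^2\le1$, conditions (1) and (3) hold when $C_K$ is large. ∎

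### D. Target Detection

Suppose an angle is flagged when $\hat P(\theta)\ge\lambda^{-2}$ for a threshold $\lambda>0$, and let $\epsilon<1$. On the event (4), every grid angle with $d\le(\lambda-\epsilon)/(1+\epsilon^2)$ is flagged. No grid angle with $d>(\lambda+\epsilon)/(1-\epsilon^2)$ is flagged. Thus the detector can disagree with exact MUSIC only at angles close to the threshold, however high the peaks are.

## V. An Exact Example

Consider one target at broadside in white noise:

$$S=(1-\rho)ff^T+\rho I,\qquad f=\mathbf 1/\sqrt M=a(0)/\sqrt M,\qquad 0<\rho<1 .$$

Here $K=\mu=1$. Assume $p\le M/2$ and $\tau\le1$.

Vectors supported on $\mathcal I$ with zero sum are eigenvectors of $\tilde S$ with eigenvalue $\rho$. Their orthogonal complement in the range of $\tilde S$ is spanned by $S\mathbf 1_{\mathcal I}$, whose eigenvalue is $\|S\mathbf 1_{\mathcal I}\|^2/(\mathbf 1_{\mathcal I}^TS\mathbf 1_{\mathcal I})>\rho$. Hence

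$$V=f\cos\phi+w\sin\phi,\qquad\tan\phi=\rho\sqrt{M/p-1},$$

where $w$ is the unit vector along $\mathbf 1_{\mathcal I}-(p/M)\mathbf 1$. Permutation symmetry gives $\mathbb Ew=0$ and $\mathbb Eww^T=(I-ff^T)/(M-1)$. Therefore

$$\mathbb E\,d_{\rm nys}(\theta)^2=d(\theta)^2+M\sin^2\phi\,\Big(1-\frac{d(\theta)^2}{M-1}\Big),\qquad M\sin^2\phi\asymp\alpha^2 .$$

At $\theta=0$ we have $d=0$ and $d_{\rm nys}=\sqrt M\sin\phi\asymp\alpha$. So Theorem 1 has the right order, and the relative bound of [1] fails without a lower bound on $d$. Keeping the whole range of $\tilde S$ does not repair it, because $S^{-1}f=f$ is not supported on $\mathcal I$.

At an angle with $d=1$, the Nyström estimate of $1/P$ has bias of order $\alpha^2$. When $\alpha$ is a constant, so is this bias, whereas Theorem 2 gives error $O(M^{-1/2})$ for large $M$. The gain therefore requires a change of method and could not come from a sharper analysis of the old one.

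## VI. Conclusion

For a bounded number of targets, bounded coherence and gap ratio at most $\rho_0\le M^{-1/2}$, the best relative error from $Q$ covariance entries is $\rho_0M/\sqrt Q$ up to logarithms, in the budget range of Corollary 1. The guarantee of [1] is of order $\rho_0M^{3/2}/\sqrt Q$.

The result is asymptotic. The constant in (3) is large and has not been optimized, and we report no simulations. Our bounds concern the values of the pseudo-spectrum, and we do not claim a smaller mean square error for peak locations. The optimal dependence on $K$, and the optimal rate for $\rho_0>M^{-1/2}$, remain open.

## Appendix

### A. Analysis of the Nyström Step

**Lemma 1.** Under (1), with probability at least $1-\delta/2$, the following all hold:

(a) $\|(I-VV^H)U\|=\|UU^H-VV^H\|\le4\tau$;

(b) $\|(I-VV^H)Se_i\|\le3\sigma$ for every $i$;

(c) $\|S-\tilde S\|\le2M\sigma$.

*Proof.* The matrix Chernoff bound for sampling without replacement [15, Theorem 2.2] gives

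$$\Pr\big(\lambda_{\min}(U^H\Pi\Pi^HU)\le\tfrac14\big)\le K\big(\sqrt2\,e^{-3/4}\big)^{p/(\mu K)} .$$

Since $\sqrt2e^{-3/4}\le e^{-0.4}$, the right side is at most $K(\delta/K)^{1.8}\le\delta/2$. Outside this event, the matrix $\Omega=\Pi(U^H\Pi)^\dagger$ satisfies

$$U^H\Omega=I,\qquad\|\Omega\|\le2\sqrt{M/p}.$$

We have $\tilde S=S^{1/2}\mathcal PS^{1/2}$, where $\mathcal P$ is the orthogonal projector onto the range of $S^{1/2}\Pi$. Hence $0\preceq\tilde S\preceq S$ and $\tilde S\Omega=S\Omega$. It follows that

$$U\Lambda=\tilde S\Omega-E\Omega,\qquad\|(I-VV^H)\tilde S\|=\sigma_{K+1}(\tilde S)\le\sigma .$$

Consequently,

$$\|(I-VV^H)U\Lambda\|\le2\sigma\|\Omega\|\le4\sigma\sqrt{M/p}. \tag{5}$$

Multiplying by $\Lambda^{-1}$ proves the inequality in (a). The equality in (a) holds because the two subspaces have the same dimension.

By (5) and $p\ge4.5\mu K$,

$$\|(I-VV^H)Se_i\|\le4\sigma\sqrt{M/p}\,\sqrt{\mu K/M}+\sigma\le3\sigma ,$$

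which is (b).

Finally, put $G=I-\Omega U^H$. Since $(S-\tilde S)\Omega=0$ and $U^HG=0$,

$$S-\tilde S=G^H(S-\tilde S)G\preceq G^HSG=G^HEG .$$

The last matrix has norm at most $\sigma(1+2\sqrt{M/p})^2\le9\sigma M/p\le2M\sigma$. ∎

**Proof of Theorem 1.** By Lemma 1(a), $|d_{\rm nys}-d|\le\|(UU^H-VV^H)a\|\le4\tau\sqrt M$. ∎

### B. Analysis of the Probes and the Residual

In this subsection $\mathcal I$ is fixed, and the conclusions of Lemma 1 are assumed.

**Lemma 2.** The output $\hat b$ of $\mathsf{Probe}(i,m)$ satisfies

$$\mathbb E\hat b=b_i,\qquad\mathbb E\|\hat b-b_i\|^2\le16K\sigma^2/m .$$

*Proof.* Condition on the value $b$ before an update of size $k$, and put $w=Se_i-Vb$. The orthogonal decomposition $w=(I-VV^H)Se_i+V(b_i-b)$ gives

$$\|w\|^2\le9\sigma^2+\|b-b_i\|^2 .$$

Each summand in (2) has mean $V^Hw=b_i-b$. Its second moment is

$$\sum_{j:\pi_j>0}\frac{|w_j|^2\|V^He_j\|^2}{\pi_j}\le K\|w\|^2 .$$

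So the updated vector $b^+$ has conditional mean $b_i$, and

$$\mathbb E\big[\|b^+-b_i\|^2\,\big|\,b\big]\le\frac Kk\big(9\sigma^2+\|b-b_i\|^2\big). \tag{6}$$

By Lemma 1(c), the initial squared error is at most $4M^2\sigma^2$. After $J$ updates with $k=4K$, the mean squared error is at most $3\sigma^2+4^{-J}\cdot4M^2\sigma^2\le7\sigma^2$. One more use of (6), with $k=m$, finishes the proof. ∎

**Lemma 3.** Suppose $\eta:=4\tau\le1/2$. For any $a\in\mathbb C^M$ and $z\in\mathbb C^K$, put $d=\|(I-UU^H)a\|$ and $x=a-SVz$. Then

$$\big|\|x\|-d\big|\le\eta^2d+1.2\,\|V^Hx\|+1.6\,\sigma\eta\|z\| .$$

*Proof.* Let $r=(I-UU^H)a$. Lemma 1(a) gives

$$\|EV\|\le\sigma\eta,\quad\|V^HEV\|\le\sigma\eta^2,\quad\|V^Hr\|\le\eta d,\quad\sigma_K(V^HU)\ge\sqrt{1-\eta^2}.$$

The vector $x'=x+EVz=a-U\Lambda U^HVz$ has the form $r+Uy$ for some $y\in\mathbb C^K$. Applying $V^H$ yields $V^HUy=V^Hx+V^HEVz-V^Hr$. Hence

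$$\|y\|\le\frac{\eta d+\|V^Hx\|+\sigma\eta^2\|z\|}{\sqrt{1-\eta^2}} .$$

Now $\|x'\|^2=d^2+\|y\|^2$ and $d^2+\eta^2d^2/(1-\eta^2)=d^2/(1-\eta^2)$. The triangle inequality in $\mathbb R^2$ therefore gives

$$d\le\|x'\|\le\frac{d+\|V^Hx\|+\sigma\eta^2\|z\|}{\sqrt{1-\eta^2}} .$$

For $\eta\le1/2$ we have $(1-\eta^2)^{-1/2}\le\min\{1+\eta^2,1.2\}$. Combining this with $\|x-x'\|\le\sigma\eta\|z\|$ proves the claim. ∎

### C. Analysis of the Multilevel Estimator

**Lemma 4.** Let $x\in\mathbb C^M$, $t>0$ and $0\le s\le t/8$. Suppose the variables $\xi_{i,\ell,n}$, for $0\le\ell\le J$ and $1\le n\le g+2$, are independent of each other and of the heights, with

$$\mathbb E\,\xi_{i,\ell,n}=x_i,\qquad\mathbb E|\xi_{i,\ell,n}-x_i|^2\le s^22^{-\ell}.$$

Define $Z_i$ as in Step 4, and let $Z=\sum_iZ_i$. With probability at least $9/10$,

$$\big|\sqrt{\max\{0,Z\}}-\|x\|\big|\le11t .$$

*Proof.* Let $\ell_i$ be the first accepted level among all of $0,\dots,J$. It is independent of $h_i$ and of the variables with $n>g$. Moreover,

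$$Z_i=\mathbf 1\{h_i\ge\ell_i\}\,2^{\ell_i}\,\mathrm{Re}\big(\xi_{i,\ell_i,g+1}\overline{\xi_{i,\ell_i,g+2}}\big).$$

Conditioning on $\ell_i$ gives

$$\mathbb E[Z_i\mid\ell_i]=|x_i|^2,\qquad\mathbb E[Z_i^2\mid\ell_i]\le2^{\ell_i}\big(|x_i|^2+s^22^{-\ell_i}\big)^2 .$$

Thus $Z$ is unbiased for $\|x\|^2$, and

$$\mathrm{Var}\,Z_i\le|x_i|^4\,\mathbb E(2^{\ell_i}-1)+2s^2|x_i|^2+s^4\,\mathbb E2^{-\ell_i}. \tag{7}$$

Put $y_\ell=2^\ell|x_i|^2/t^2$. We use the following union bound: if $g$ independent events each have probability at most $q\le1/4$, then at least half of them occur with probability at most $2^gq^{g/2}=(4q)^{g/2}$.

*Late acceptance.* Let $\ell<J$ and $y_\ell\ge4$, so that the threshold is at most $|x_i|/2$. By Chebyshev's inequality, a sample falls below it with probability at most $4s^22^{-\ell}/|x_i|^2\le1/(16y_\ell)$. Since $g\ge4$, we get $\Pr(\ell_i>\ell)\le1/(16y_\ell^2)$.

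Use the identity $2^{\ell_i}-1=\sum_{\ell<\ell_i}2^\ell$. If $x_i\ne0$, the values $y_\ell$ double at each level, so

$$|x_i|^4\,\mathbb E(2^{\ell_i}-1)\le t^2|x_i|^2\Big(\sum_{y_\ell<4}y_\ell+\sum_{y_\ell\ge4}\frac1{16y_\ell}\Big)\le9t^2|x_i|^2. \tag{8}$$

The bound is trivial when $x_i=0$.

*Early acceptance.* Let $\ell<J$ and $y_\ell<1/4$, so that $|x_i|$ is less than half the threshold. A sample reaches the threshold with probability at most $4s^2/t^2\le1/16$. Hence $\Pr(\ell_i=\ell)\le2^{-g}\le1/M$, and these levels together contribute at most $2/M$ to $\mathbb E2^{-\ell_i}$.

Level $J$ contributes at most $1/M$. At every remaining level, $2^{-\ell}\le4|x_i|^2/t^2$. Therefore

$$\mathbb E2^{-\ell_i}\le4|x_i|^2/t^2+3/M. \tag{9}$$

Insert (8) and (9) into (7), use $s\le t/8$, and sum over the independent variables $Z_i$. This gives

$$\mathrm{Var}\,Z\le10t^2\|x\|^2+t^4/1000 .$$

By Chebyshev's inequality, with probability at least $9/10$,

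$$\big|Z-\|x\|^2\big|\le10t\|x\|+t^2/10 .$$

If $\|x\|\ge t/10$, divide by $\|x\|$ to bound the error of the square root by $11t$. Otherwise that error is at most $|Z-\|x\|^2|^{1/2}\le\sqrt{1.1}\,t$. ∎

### D. Proof of Theorem 2

Condition on an index set for which Lemma 1 holds. Put $\kappa=\tau\sqrt K$ and $\eta=4\tau$. By (3),

$$\kappa\le\frac{\epsilon}{1200},\qquad\sqrt M\rho\tau\le\frac{\epsilon}{1200},\qquad\eta\le\frac{\epsilon}{300}. \tag{10}$$

Fix an angle, write $a=a(\theta)$, and consider one run of Steps 2–4.

*The coefficient vector.* Let $T=V^HSV=\sum_ib_ie_i^TV$. Then

$$T\succeq V^HU\Lambda U^HV\succeq\tfrac34\sigma_KI ,$$

so $z_0=T^{-1}V^Ha$ has norm at most $4\sqrt M/(3\sigma_K)$.

Put $\Delta=\hat T-T$. For a fixed $y$, the vector $\Delta y$ is a sum of independent centered probe errors with weights $(Vy)_i$. Lemma 2 therefore gives

$$\mathbb E\|\Delta y\|^2\le16K\sigma^2\|y\|^2/p .$$

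Taking $y=z_0$, and separately summing over a basis and using $K\le M$, we obtain

$$\mathbb E\|\Delta z_0\|^2\le\tfrac{256}9\kappa^2,\qquad\mathbb E\|\Delta\|_F^2\le16\kappa^2\sigma_K^2 .$$

By Markov's inequality, except with probability $0.1+114\kappa^2\le0.11$,

$$\|\Delta z_0\|\le17\kappa,\qquad\|\Delta\|\le\tfrac38\sigma_K .$$

On this event $\|\Delta\|\,\|T^{-1}\|\le1/2$. Hence $\hat T$ is invertible, and $z=(I+T^{-1}\Delta)^{-1}z_0$ satisfies $\|z\|\le3\sqrt M/\sigma_K$.

*The residual.* For $x=a-SVz$,

$$V^Hx=(\hat T-T)z=(I+\Delta T^{-1})^{-1}\Delta z_0 ,$$

so $\|V^Hx\|\le34\kappa$. Lemma 3 and (10) give

$$\big|\|x\|-d\big|\le\eta^2d+40.8\,\kappa+19.2\sqrt M\rho\tau\le\epsilon^2d+\epsilon/20. \tag{11}$$

*The norm estimate.* Condition also on $\hat T$, which fixes $z$ and $x$. For the analysis, imagine that the probes at levels above $h_i$ are generated too. This does not change the output.

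Since $x_i=a_i-b_i^Hz$, Lemma 2 shows that $\xi_{i,\ell,n}$ has mean $x_i$ and variance at most

$$\frac{16K\sigma^2\|z\|^2}{2^\ell p}\le(12\kappa)^22^{-\ell}.$$

Also $12\kappa\le\epsilon/100\le t/8$. By Lemma 4, the recorded value is within $11\epsilon/12$ of $\|x\|$ with probability at least $9/10$. Together with (11), one run satisfies (4) at this angle with probability at least $3/4$.

*The median.* Given $\mathcal I$, the runs are independent. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-R/8}\le\delta/(2L)$. A union bound over $\Theta$, together with the failure probability of Lemma 1, proves (4). Dividing (4) by $d\ge1$ gives the relative bound.

*The cost.* A call to $\mathsf{Probe}(i,m)$ reads $m+4KJ$ entries. Since $K\le p$, the expected number read in one run is

$$M(p+4KJ)+M(g+2)\sum_{\ell=0}^J2^{-\ell}(2^\ell p+4KJ)=O(Mp\log^2M).$$

After an alias table for $\pi$ is built, each entry costs $O(K)$ operations. Forming and factoring $\hat T$ costs $O(MK^2)$. A run stores at most $2M(g+2)$ probes in expectation, so Step 4 costs $O(MK\log M)$ per angle. Multiplying by $R$ and adding the cost of Step 1 completes the proof. ∎

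### E. Proof of Theorem 3

All implied constants below are absolute, and $M$ is large. Conjugation by $\mathrm{diag}(a(\theta_0))$ preserves entry access, eigenvalues, coherence and the unit modulus of steering entries. We may therefore assume $a(\theta_0)=\mathbf 1=\sqrt Mf$. We first treat $K=1$.

*The hard family.* Choose a real unit vector $w\perp f$ with $\|w\|_\infty\le\sqrt{2/M}$. For $q\in[2,3]$, define

$$u_q=\sqrt{1-q^2/M}\,f+\frac q{\sqrt M}\,w,\qquad S_q=u_qu_q^T+\frac{\rho_0}2I+W .$$

Here $W=\beta(X+X^T)/\sqrt2$, where $\beta=\rho_0/(10\sqrt M)$ and $X$ has independent standard real Gaussian entries. The entries of the unit vector $u_q$ lie in $(0,2/\sqrt M]$.

With probability at least $1-2e^{-M/2}$, we have $\|X\|\le3\sqrt M$ [16, Corollary 5.35], and then $\|W\|\le\rho_0/2$.

*Membership in the class.* Suppose $\|W\|\le\rho_0/2$. Then $S_q\succeq0$, $\sigma_1\ge1$ and $\sigma_2\le\rho_0$. Let $v$ be the leading real unit eigenvector, signed so that $u_q^Tv\ge0$. It satisfies

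$$\lambda v=(u_q^Tv)u_q+Wv,\qquad|\lambda-1|\le\rho_0/2. \tag{12}$$

Projecting (12) orthogonally to $u_q$ gives

$$\|v-u_q\|\le\sqrt2\,\|W\|/\lambda\le\rho_0\le M^{-1/2}.$$

Thus $\|v\|_\infty\le3/\sqrt M$, which means $\mu\le9$.

For any vector $a$ with unit-modulus entries and any scalar $\omega$, comparing moduli entry by entry gives

$$\|u_q-\omega a\|\ge\big\|u_q-|\omega|\mathbf 1\big\|\ge q/\sqrt M .$$

Since $d(\theta)=\sqrt M\,\mathrm{dist}(v,\mathrm{span}\,a(\theta))$, we obtain $d(\theta)\ge q-1\ge1$ for all $\theta$. Similarly, $d(\theta_0)\le q+1\le4$. In particular, $S_q\in\mathcal S(\rho_0)$.

*The value to be estimated.* Let $\Gamma=I-ff^T$ and $\zeta=\sqrt M\,\Gamma Wf$. Apply $\sqrt M\,\Gamma$ to (12), and use $u_q^Tv=1-O(\rho_0^2)$, $\|v-f\|=O(M^{-1/2})$ and $\|\zeta\|\le1/2$. This gives

$$d(\theta_0)=\sqrt M\,\|\Gamma v\|=\|qw+\zeta\|+O(\rho_0).$$

Without conditioning on $\|W\|$, orthogonal invariance shows that $\zeta$ is centered Gaussian with covariance $(\rho_0^2/100)\Gamma$. Therefore $\|qw+\zeta\|^2$ has mean

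$$\psi(q)^2:=q^2+(M-1)\rho_0^2/100$$

and variance $O(\rho_0^2+M\rho_0^4)=O(\rho_0^2)$.

Since $\psi(q)\ge2$, Chebyshev's inequality yields an absolute constant $C_1$ such that, for each $q$, with probability at least $0.95$,

$$S_q\in\mathcal S(\rho_0),\qquad d(\theta_0)\le4,\qquad|d(\theta_0)-\psi(q)|\le C_1\rho_0. \tag{13}$$

*Two indistinguishable cases.* Put $\gamma=c_1\rho_0M/\sqrt Q$, with $c_1\le1$ to be fixed. Since $Q\ge M$, we have $\gamma\le1$. We compare $q=2$ with $q=2+\gamma$, for which $\psi(2+\gamma)-\psi(2)\ge\gamma/2$.

The entries of $u_2$ and $u_{2+\gamma}$ differ by $O(\gamma/M)$. So the means of corresponding matrix entries differ by $O(\gamma M^{-3/2})$. The entries on and above the diagonal are independent Gaussians. Their variances are at least $\beta^2$ and are the same in both cases.

Stop the algorithm if it attempts more than $20Q$ reads. By the chain rule, the Kullback–Leibler divergence between the two transcripts is

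$$O\big(Q\gamma^2M^{-3}\beta^{-2}\big)=O(c_1^2),$$

even for adaptive reads. Fix $c_1$ so that this is at most $0.1$. By Pinsker's inequality, the total variation distance is below $0.23$.

Now choose $c\le c_1/32$ small enough that $Q\le cM^2$ implies $C_1\rho_0\le\gamma/8$. Suppose that on every matrix in $\mathcal S(\rho_0)$ the algorithm has relative error below $\gamma/32$ with probability more than $3/4$. By Markov's inequality, the stopping rule adds at most $0.05$ to its failure probability on each such matrix.

By (13), under either value of $q$ the output then satisfies $|\hat d-\psi(q)|<\gamma/4$ with probability at least $0.65$. Choosing the nearer of the two centers identifies $q$ with that probability. This forces total variation distance at least $0.3$, a contradiction.

*Several targets.* For $2\le K\le M/2$, use the construction above on the first $\lceil M/2\rceil$ coordinates. On the remaining coordinates, place twice the orthogonal projector onto $K-1$ discrete Fourier vectors, one of which is constant.

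The signal subspace of this block-diagonal matrix is spanned by $v$ and those Fourier vectors, and $\rho\le\rho_0$. The squared row norms of $U$ are at most $18/M$ in the first block and $3K/M$ in the second, so $\mu\le9$. The distance $d(\theta)$ is at least the corresponding distance in the first block, with equality at $\theta_0$.

An algorithm for this matrix thus solves the case $K=1$ in dimension $\lceil M/2\rceil$. Adjusting $c$ and $M_0$ completes the proof. ∎
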